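\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=false,pdfborder={0 0 0}]{hyperref}

\newcommand*{\abs}[1]{\lvert#1\rvert}
\newcommand*{\norm}[1]{\lVert#1\rVert}
\newcommand*{\iu}{\mathrm{i}}
\newcommand*{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\mathop{\mathrm{Re}}}
\renewcommand{\Im}{\mathop{\mathrm{Im}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{On Robust Ill-Conditioning in Sign-Based\\
Two-Stage Householder Orthogonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two-stage Householder orthogonalization against \(k\) orthonormal vectors
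solves linear systems with a \(k\times k\) matrix \(T\).
In its simplest variant, \(T\) depends on \(k\) signs, which are selected
during Gaussian elimination to keep the pivots large.
We show that this variant can fail on a whole neighborhood, of radius
independent of \(k\), among bases of fixed lower bandwidth.
We construct a complex basis with two subdiagonals near which
\(\kappa_2(T)\ge1.05^k/3\) always holds.
The selection of signs is itself the cause: after a small random relative
perturbation of this basis, any signs fixed in advance give a polynomial
condition number with high probability.
For real bases we consider all choices of signs whose pivots have modulus at
least \(\tau\in(0,1]\).
The best of them has worst-case growth rate exactly \(2/(2-\tau)\) per column,
and every smaller rate persists on a neighborhood of the same kind.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

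Consider \(V\in\mathbb C^{n\times k}\) with \(V^*V=I_k\) and \(n>k\), and write
\(V_1=V_{1:k,:}\).
In order to orthogonalize further vectors against \(V\), He and
Shao~\cite{HS2026} select a unitary matrix \(P\) and apply the generalized
Householder transformation
\begin{equation}
\label{eq:H}
H=I_n-WT^{-1}W^*,\qquad
W=\begin{bmatrix}P\\0\end{bmatrix}-V,\qquad
T=(P-V_1)^*P.
\end{equation}
They bound the loss of orthogonality and the residual by
\(O(\kappa_2(T)\bm u)\), where \(\bm u\) is the unit roundoff.
A dense \(P\), taken from the QR factorization or the polar decomposition of
\(V_1\), gives \(\kappa_2(T)<2\sqrt2\,k\) or \(\kappa_2(T)\le2\), respectively.
The simplest of their three choices is a \emph{sign matrix}, that is, a
diagonal matrix with entries \(\pm1\).
The signs come from the modified LU factorization~\cite{BDGJKN2015}, which
gives every pivot of \(P-V_1\) modulus at least one.
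An input on which this choice loses accuracy is constructed in~\cite{HS2026}.

One bad input leaves two routes to a stability theorem for sign matrices.
The bad inputs might be so rare that a small perturbation removes them, as in
Gaussian elimination with partial pivoting on dense matrices.
Alternatively, a more careful selection of signs might keep \(T\)
well-conditioned while still bounding the pivots away from zero.
We prove that both routes are closed for bases of fixed lower bandwidth, such
as the \(Q\)-factors of banded matrices, when the perturbations respect the
band.

Our main example is a product of overlapping copies of the unitary matrix
\begin{equation}
\label{eq:Gstar}
G_\star=\frac1{77}\begin{bmatrix}
5\iu&-48\iu&60\iu\\ -48&45&40\\ -60&-40&-27
\end{bmatrix}.
\end{equation}
It has two subdiagonals and an even number \(k\) of columns.
Table~\ref{tab:summary} shows what happens when its entries receive independent
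relative perturbations of a small size \(\sigma\) and the result is
orthonormalized.
Raising the pivot bound from \(0.9\) to \(1\) turns a polynomial condition
number into an exponential one.
The exponential bound holds at \emph{every} point of a neighborhood whose
radius does not depend on \(k\).
Each sign matrix is this bad only on a tiny part of the neighborhood, yet the
modified LU factorization always selects a bad one.

\begin{table}[!tb]
\centering
\caption{Bounds for the randomly perturbed complex example
(Theorems~\ref{thm:complex} and~\ref{thm:random}).}
\label{tab:summary}
\begin{tabular}{cccc}
\hline
Choice of \(P\) & Moduli of pivots & \(\vphantom{\Big|}\kappa_2(T)\) & Probability\\
\hline
modified LU & \(\ge1\) & \(\vphantom{\Big|}\ge1.05^k/3\) & \(1\)\\
\(P=-I_k\) & \(\ge0.9\) & \(\le k^6/\sigma\) & \(\ge1-4/k\)\\
\hline
\end{tabular}
\end{table}

For real bases we determine how much any selection of signs can achieve.
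If the pivots must have modulus at least \(\tau\in(0,1]\), some sign matrix
satisfies \(\kappa_2(T)\le(2k+1)(2/(2-\tau))^k\).
Conversely, for every \(1<\lambda<2/(2-\tau)\) there is a neighborhood of real
bases, with lower bandwidth and radius independent of \(k\), on which all such
sign matrices satisfy \(\kappa_2(T)\ge\lambda^k/2\).
Here \(k\) runs over the multiples of a fixed block size.

Section~\ref{sec:existing} reviews earlier results, and
Section~\ref{sec:construction} describes the construction.
The complex example is analyzed in Section~\ref{sec:complex}.
Section~\ref{sec:real} treats general pivot thresholds.
A perturbation lemma needed in both sections is proved in
Appendix~\ref{sec:proof}.

Submatrices are written in colon notation, and an omitted upper index means the
last one.
A matrix has \emph{lower bandwidth} \(d\) if its \((i,j)\) entry vanishes for
\(i>j+d\).
Signs and pivots always refer to exact arithmetic, and
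\(\kappa_2(T)=\infty\) if \(T\) is singular.

\section{Existing results}
\label{sec:existing}

\subsection{Modified LU}
Ballard et al.~\cite{BDGJKN2015} introduced the modified LU factorization to
recover Householder vectors from an orthonormal basis.
He and Shao~\cite{HS2026} exhibit a possible upper triangular factor with
condition number about \(1.1\times10^7\) for \(k=100\).
They do not study perturbations of this example.
In the other direction, \(\abs{\det T}\ge1\) and \(\norm T_2\le2\) imply
\begin{equation}
\label{eq:2k}
\kappa_2(T)\le2^k.
\end{equation}
Biborski~\cite{Biborski2026} uses this argument for Cayley transforms.

\subsection{Other sign matrices}
Answering a question of Kahan~\cite{Kahan2006}, O'Dorney~\cite{ODorney2014}
proved that every real orthogonal matrix can be multiplied by a sign matrix so
that the entries of its Cayley transform lie in \([-1,1]\).
That result places no constraint on the pivots.
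Our upper bound in Section~\ref{sec:real} borrows the idea of comparing the
determinants that belong to neighboring sign matrices.

\subsection{Random perturbations}
Under dense Gaussian perturbations, elimination without pivoting has polynomial
growth with high probability~\cite{SST2006}.
For partial pivoting, Urschel~\cite{Urschel2026} obtains the bound
\(n^{O(1)}\sigma^{-O(\log\log n)}\) at noise level \(\sigma\).
Structured matrices on which partial pivoting has exponential growth were found
by Wright~\cite{Wright1993}.
In his basic example no rows are interchanged, so elimination without pivoting
fails equally.
In Table~\ref{tab:summary}, by contrast, the adaptive choice fails while every
fixed choice succeeds with high probability.

\section{Bases built from overlapping blocks}
\label{sec:construction}

\subsection{Elimination and admissible signs}
Let \(P=\diag(p_1,\dotsc,p_k)\) be unitary.
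The factorization \(W=LU\), with \(L\in\mathbb C^{n\times k}\) unit lower
trapezoidal, is obtained by starting from \(Z=V\) and repeating
\begin{equation}
\label{eq:step}
s_j=Z_{1,1},\qquad
L_{j+1:,j}=-\frac{Z_{2:,1}}{p_j-s_j},\qquad
Z\gets Z'=Z_{2:,2:}+\frac{Z_{2:,1}Z_{1,2:}}{p_j-s_j}.
\end{equation}
The \(j\)th pivot is \(p_j-s_j\).
We call \(P\) \emph{\(\tau\)-admissible} if \(\abs{p_j-s_j}\ge\tau\) for all
\(j\).
The modified LU factorization takes \(p_j=-1\) if \(\Re s_j\ge0\) and
\(p_j=1\) otherwise, so its output is \(1\)-admissible.

For any vector \(z\), the scalar \(x=Z_{1,2:}z/(p_j-s_j)\) satisfies
\begin{equation}
\label{eq:isometry}
Z\begin{bmatrix}x\\z\end{bmatrix}=\begin{bmatrix}p_jx\\Z'z\end{bmatrix}.
\end{equation}
Hence \(Z\) keeps orthonormal columns, and its entries have modulus at most one.
The lower bandwidth is preserved as well.
Moreover, \(Z'\) does not change if \(p_j\) and the first row of \(Z\) are
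multiplied by the same unimodular number.

If all pivots are nonzero, there is a unique vector \(y\) with
\begin{equation}
\label{eq:y}
y^{\mathsf T}W=0,\qquad y_{k+1}=1,\qquad y_\rho=0\quad(\rho>k+1).
\end{equation}
We call \(\abs{y_1}^2\) the \emph{gain}.
All our lower bounds are obtained through it.

\begin{lemma}
\label{lem:gain}
We have \(\abs{y_1}=\abs{(WT^{-*})_{k+1,1}}\) and
\(\kappa_2(T)\ge\frac12\abs{p_1-s_1}\,\abs{y_1}^2\).
\end{lemma}

\begin{proof}
The equality follows from \(y_{1:k}^{\mathsf T}=V_{k+1,:}(P-V_1)^{-1}\) and
\(T^{-*}=(P-V_1)^{-1}P\).
As in~\cite[Lemma~1]{HS2026}, the identity \(W^*W=T+T^*\) gives
\[
\norm{WT^{-*}}_2^2=\norm{T^{-1}+T^{-*}}_2\le2\norm{T^{-1}}_2.
\]
Finally, \(\norm T_2\ge\abs{T_{1,1}}=\abs{p_1-s_1}\).
\end{proof}

\begin{remark}
A large gain is an actual amplification of errors.
Suppose that \(\hat H\) is formed with \(\hat T=T+\delta e_1e_1^*\) in place of
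\(T\), where \(0<\delta<1/\norm{T^{-1}}_2\).
Then \(I_n-\hat H^*\hat H=2\delta\,(W\hat T^{-*}e_1)(W\hat T^{-*}e_1)^*\), and
the Sherman--Morrison formula yields
\[
1-\norm{\hat He_{k+1}}_2^2
=\frac{2\delta\abs{y_1}^2}{\abs{1+\delta(T^{-1})_{1,1}}^2}
\ge\frac\delta2\abs{y_1}^2.
\]
\end{remark}

\subsection{Chains of blocks}
Partition a unitary matrix of order \(\ell+1\) as
\[
G=\begin{bmatrix}a^*&\gamma\\B&h\end{bmatrix},
\qquad B\in\mathbb C^{\ell\times\ell},
\]
and assume that \(a\ne0\), so that \(\abs\gamma<1\).
For \(k=q\ell\), let \(G^{(i)}\) be the identity of order \(n\) with \(G\)
placed in rows and columns \((i-1)\ell+1,\dotsc,i\ell+1\).
Define
\begin{equation}
\label{eq:VG}
V_G=G^{(1)}\dotsm G^{(q)}\begin{bmatrix}I_k\\0\end{bmatrix}
=\begin{bmatrix}
a^*&\gamma a^*&\cdots&\gamma^{q-1}a^*\\
B&ha^*&\cdots&\gamma^{q-2}ha^*\\
&B&\ddots&\vdots\\
&&\ddots&ha^*\\
&&&B\\
0&0&\cdots&0
\end{bmatrix}.
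\end{equation}
This matrix has orthonormal columns and lower bandwidth \(\ell\).
The case \(\ell=1\) is the familiar product form of a unitary Hessenberg
matrix~\cite{Gragg1986}.
For \(\mathbb F\in\{\mathbb R,\mathbb C\}\) and \(d\ge\ell\), let
\[
\cN_{\mathbb F}(G,d,\epsilon)=\Bigl\{V\in\mathbb F^{n\times k}:
V^*V=I_k,\ V\text{ has lower bandwidth }d,\
\max_{i,j}\abs{(V-V_G)_{i,j}}\le\epsilon\Bigr\}.
\]

When~\eqref{eq:step} is applied to \(V_G\), each block passes a single
unimodular number to the next.
We describe this by a \emph{local model}.
Given \(\abs\zeta=1\) and a diagonal unitary matrix of order \(\ell\), perform
\(\ell\) steps of~\eqref{eq:step} on \(\diag(\zeta,I_\ell)G\).
The \emph{output} \(f\) is the remaining scalar, and \(\abs f=1\)
by~\eqref{eq:isometry}.
The \emph{local gain} \(g\) is the gain of the first \(\ell\) columns of
\(\diag(\zeta,I_\ell)G\).

The next lemma shows that the local model describes each block accurately on
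the entire neighborhood, however many blocks there are.
It is proved in Appendix~\ref{sec:proof}.

\begin{lemma}
\label{lem:local}
Fix \(G\), \(d\ge\ell\), and \(\tau>0\).
There are \(C,\epsilon_0>0\), independent of \(n\) and \(k\), with the following
property.
Let \(\epsilon\le\epsilon_0\), let \(V\in\cN_{\mathbb C}(G,d,\epsilon)\), and
let \(P=\diag(P_1,\dotsc,P_q)\) be a \(\tau\)-admissible diagonal unitary matrix
with blocks of order \(\ell\).
Then there are unimodular numbers \(\zeta_0,\dotsc,\zeta_{q-1}\) such that the
local models with data \((\zeta_{i-1},P_i)\), outputs \(f_i\), and gains \(g_i\)
satisfy the following.
\begin{enumerate}
\item[(i)] Each \(s_j\) in the \(i\)th block differs from its counterpart in
the \(i\)th local model by at most \(C\epsilon\).
For this estimate, only the pivots preceding step \(j\) need to have modulus at
least \(\tau\).
\item[(ii)] \(\abs{\zeta_i-f_i}\le C\epsilon\) for \(1\le i<q\).
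\item[(iii)] If \(g_i\ge1/2\) for all \(i\), then
\(\abs{y_1}^2\ge(1-C\epsilon)^qg_1\dotsm g_q\).
\end{enumerate}
If \(G\), \(V\), and \(P\) are real, the numbers \(\zeta_i\) can be taken real.
\end{lemma}

\subsection{Choice of the block}
For a vector \(w\in\mathbb R^{\ell+1}\) with positive entries and
\(\abs\nu=1\), we take
\begin{equation}
\label{eq:reflector}
G=\diag(\nu,I_\ell)\Bigl(I_{\ell+1}-\frac{2ww^{\mathsf T}}{\norm w_2^2}\Bigr)
\diag(I_\ell,-1).
\end{equation}
Set
\[
\Lambda=\frac{w_1^2}{w_{\ell+1}^2},\qquad
\eta_j=\frac{2w_j^2}{\norm{w_{j:}}_2^2}\quad(1\le j\le\ell),
\]
and assume that every \(\eta_j<1\).
Then \(G_{1,1}=\nu(1-\eta_1)\ne0\), so \(a\ne0\).
The local model of this block can be solved explicitly.

\begin{lemma}
\label{lem:reflector}
Consider the local model of~\eqref{eq:reflector} with data \(\zeta\) and
\(\diag(p_1,\dotsc,p_\ell)\), and put \(\omega=-\bar p_1\nu\zeta\).
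The first pivot has modulus \(\abs{1+(1-\eta_1)\omega}\), and
\begin{equation}
\label{eq:forced}
\abs{1-s_j}\le\eta_j\qquad(2\le j\le\ell)
\end{equation}
as long as the elimination is defined.
If \(p_2=\dotsb=p_\ell=-1\) and \(\omega\ne-1\), then
\begin{equation}
\label{eq:fg}
\frac{1-f}{1+f}=\Lambda\,\frac{1-\omega}{1+\omega},\qquad
g=\frac{\Lambda(1+v^2)}{1+\Lambda^2v^2},\qquad
\text{where }v=\Bigl\lvert\frac{1-\omega}{1+\omega}\Bigr\rvert.
\end{equation}
\end{lemma}

\begin{proof}
Multiply \(p_1\) and the first row by \(-\bar p_1\).
This changes neither \(f\) nor \(g\), so we may assume that \(p_1=-1\) and
\(\nu\zeta=\omega\).
The first pivot is then \(-1-(1-\eta_1)\omega\).
By induction on~\eqref{eq:step}, the matrix at the start of step \(j\ge2\) has
the form
\[
(I-\beta_jw_{j:}w_{j:}^{\mathsf T})\diag(I,-1),\qquad\beta_j\in\mathbb C.
\]
It is unitary, so \(\abs{\beta_j}\,\norm{w_{j:}}_2^2\le2\).
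Since \(1-s_j=\beta_jw_j^2\), we obtain~\eqref{eq:forced}.

Now let all \(p_j=-1\).
No pivot vanishes.
Denote the initial matrix by \(Z\), and let \(y\in\mathbb C^{\ell+1}\) be the
vector in~\eqref{eq:y}.
Because \(f\) is the Schur complement, we have
\(y^{\mathsf T}Z=[-y_1,\dotsc,-y_\ell,f]\).
In terms of
\[
\alpha=\frac2{\norm w_2^2}\Bigl(\omega w_1y_1+\sum_{j=2}^{\ell+1}w_jy_j\Bigr),
\]
these equations read
\[
y_1=\frac{\alpha w_1}{1+\omega},\qquad
y_j=\frac{\alpha w_j}2\quad(2\le j\le\ell),\qquad
f=\alpha w_{\ell+1}-1.
\]
Put \(c=(1-\omega)/(1+\omega)\).
Substitution into the definition of \(\alpha\) gives
\(\alpha(w_1^2c+w_{\ell+1}^2)=2w_{\ell+1}\).
Therefore
\[
f=\frac{1-\Lambda c}{1+\Lambda c},\qquad
y_1=\frac{2\sqrt\Lambda}{(1+\omega)(1+\Lambda c)}.
\]
As \(c\) is purely imaginary and \(\abs{1+\omega}^2=4/(1+v^2)\), this
proves~\eqref{eq:fg}.
\end{proof}

\section{Condition number analysis}
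\label{sec:complex}

The matrix \(G_\star\) in~\eqref{eq:Gstar} is~\eqref{eq:reflector} with
\(w=[6,4,5]^{\mathsf T}\) and \(\nu=\iu\).
Thus
\[
1-\eta_1=\frac5{77},\qquad\eta_2=\frac{32}{41},\qquad\Lambda=1.44.
\]
By~\eqref{eq:fg}, the local gain is the derivative of the circle map
\(\omega\mapsto f\), so its average over the circle is one.
The sign rule, however, sends both \(\zeta\) and \(-\zeta\) to the same
\(\omega\) in the right half of the circle.
We show that the resulting map expands everywhere in a suitable metric.
Expanding maps assembled from M\"obius transformations are classical in
dynamics~\cite{BS1979}.
Expansion controlled by inexact sign decisions also underlies the
\(\beta\)-encoders of~\cite{DDGV2006}.

\begin{theorem}
\label{thm:complex}
For every \(d\ge2\) there is an \(\epsilon>0\) such that the following holds for
all even \(k\), all \(n>k\), and all \(V\in\cN_{\mathbb C}(G_\star,d,\epsilon)\).
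Every \(0.999\)-admissible sign matrix, and in particular the output of the
modified LU factorization, gives
\[
\kappa_2(T)\ge\frac{1.05^k}3.
\]
Furthermore, \(P=-I_k\) is \(0.9\)-admissible.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:local} with \(\tau=0.999\) and \(C\epsilon\le10^{-4}\).
The pivots of each local model then have modulus at least \(0.9989\).
Consider one such model, with input \(\zeta\).
Its second sign is \(-1\), since by~\eqref{eq:forced} the sign \(+1\) would give
a pivot of modulus at most \(32/41\).
Its first pivot satisfies
\[
1+\frac{10}{77}\Re\omega+\frac{25}{5929}\ge0.9989^2.
\]
Hence \(\Re\omega\ge-0.05\), and \(v^2=(1-\Re\omega)/(1+\Re\omega)\) gives
\(v\le1.06\).

Define the weight \(m(\zeta)=9-2\abs{\Im\zeta}\in[7,9]\).
From \(\omega=\pm\iu\zeta\) and~\eqref{eq:fg} we get
\[
\abs{\Im\zeta}=\abs{\Re\omega}=\frac{\abs{1-v^2}}{1+v^2},\qquad
\abs{\Im f}=\frac{2\Lambda v}{1+\Lambda^2v^2}.
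\]
Consequently
\[
g\,\frac{m(\zeta)}{m(f)}
=\frac{\Lambda\bigl(9+9v^2-2\abs{1-v^2}\bigr)}{9+9\Lambda^2v^2-4\Lambda v}.
\]
On the right, the numerator minus \(1.12\) times the denominator equals
\[
\begin{cases}
v\,(6.4512-5.061888\,v), & 0\le v\le1,\\
5.76+6.4512\,v-10.821888\,v^2, & 1\le v\le1.06.
\end{cases}
\]
The first expression is nonnegative.
The second is decreasing on its interval and exceeds \(0.4\) at \(v=1.06\).
We conclude that
\begin{equation}
\label{eq:expansion}
g\ge1.12\,\frac{m(f)}{m(\zeta)}
\end{equation}
for every input \(\zeta\).
In particular, \(g>1/2\).

By Lemma~\ref{lem:local}(ii), \(m(f_i)\ge(1-C\epsilon)m(\zeta_i)\) for \(i<q\).
The weights in~\eqref{eq:expansion} therefore telescope, and
Lemma~\ref{lem:local}(iii) gives
\[
\abs{y_1}^2\ge\frac79\bigl(1.12\,(1-C\epsilon)^2\bigr)^q\ge\frac79\,1.05^k
\]
for small \(\epsilon\), because \(k=2q\) and \(1.05^2<1.12\).
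The bound on \(\kappa_2(T)\) follows from Lemma~\ref{lem:gain}.

For \(P=-I_k\), Lemma~\ref{lem:reflector} shows that the two pivots of a local
model have moduli at least \(72/77\) and \(50/41\), whatever the input is.
Induction on \(j\), using Lemma~\ref{lem:local}(i) with \(\tau=0.9\), proves the
last assertion after \(\epsilon\) is decreased if necessary.
\end{proof}

We next show that no fixed \(P\) behaves in this way.
We use a theorem of Davies and Simon~\cite{DS2006}: if
\(K\in\mathbb C^{k\times k}\), \(\abs z\ge\norm K_2\), and \(z\) is not an
eigenvalue of \(K\), then
\begin{equation}
\label{eq:DS}
\norm{(zI_k-K)^{-1}}_2\le\frac{\cot(\pi/(4k))}{\dist(z,\spec K)}.
\end{equation}

\begin{lemma}
\label{lem:phase}
Let \(V\) have \(k\ge2\) orthonormal columns, let \(P\) be unitary, and let
\(T(\psi)\) be the matrix in~\eqref{eq:H} formed from \(e^{\iu\psi}V\) and
\(P\).
For \(t>0\), the set of \(\psi\) in a period of length \(2\pi\) with
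\(\kappa_2(T(\psi))\ge t\) has Lebesgue measure at most \(8k^2/t\).
\end{lemma}

\begin{proof}
Put \(K=P^*V_1\) and \(r=8k/(\pi t)\).
If \(r\ge1\), the asserted bound is at least \(2\pi\), so assume \(r<1\).
We have \(T(\psi)^*=e^{\iu\psi}(e^{-\iu\psi}I_k-K)\) and
\(\norm{T(\psi)}_2\le2\).
By~\eqref{eq:DS}, the inequality \(\kappa_2(T(\psi))\ge t\) places
\(e^{-\iu\psi}\) within distance \(r\) of one of the \(k\) eigenvalues of \(K\).
A disk of radius \(r\) meets the unit circle in an arc of length at most
\(2\arcsin r\le\pi r\).
\end{proof}

\begin{theorem}
\label{thm:random}
There is an absolute constant \(\sigma_0\in(0,1)\) with the following property.
Let \(k\) be even, \(n>k\), and \(0<\sigma\le\sigma_0\).
Define
\[
A_{i,j}=(1+\xi_{i,j})\,e^{\iu\phi_{i,j}}\,(V_{G_\star})_{i,j},
\]
where all \(\xi_{i,j}\) and \(\phi_{i,j}\) are independent and uniform on
\([-\sigma,\sigma]\).
Let \(A=VR\) be the thin QR factorization in which \(R\) has a positive
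diagonal.
Then the conclusions of Theorem~\ref{thm:complex} hold for every realization
of \(V\).
On the other hand, every unitary \(P\) that is fixed in advance satisfies
\[
\Pr\{\kappa_2(T)\ge t\}\le\frac{4k^2}{\sqrt{\sigma t}}\qquad(t>0).
\]
\end{theorem}

\begin{proof}
The entries in~\eqref{eq:VG} decay geometrically away from the diagonal, so the
absolute row and column sums of \(V_{G_\star}\) are bounded by a constant.
Hence \(\norm{A-V_{G_\star}}_2=O(\sigma)\) and
\(\norm{A^*A-I_k}_2=O(\sigma)\), uniformly in \(n\) and \(k\).
The projection of \(A_{:,j}\) onto the span of the preceding columns has norm at
most \(\norm{A_{:,1:j-1}^*A_{:,j}}_2/\sigma_{\min}(A)=O(\sigma)\).
Thus each column of \(V\) is within \(O(\sigma)\) of the corresponding column of
\(V_{G_\star}\).
Since \(V=AR^{-1}\) has lower bandwidth two, Theorem~\ref{thm:complex} applies
when \(\sigma_0\) is small.

For the second assertion we may assume that \(\sigma t>16k^4\), so that
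\(\psi_0=4\sqrt{\sigma/t}<2\pi\).
Adding \(\psi\ge0\) to all \(\phi_{i,j}\) replaces \(V\) by \(e^{\iu\psi}V\).
As \(A\) has at most \(2k^2\) nonzero entries, this changes the distribution of
\(A\) by at most \(k^2\psi/\sigma\) in total variation.
Therefore
\[
\Pr\{\kappa_2(T)\ge t\}\le\frac{k^2\psi}\sigma+\Pr\{\kappa_2(T(\psi))\ge t\}.
\]
Averaging over \(\psi\in[0,\psi_0]\) and applying Lemma~\ref{lem:phase} to each
realization, we obtain
\[
\Pr\{\kappa_2(T)\ge t\}\le\frac{k^2\psi_0}{2\sigma}+\frac{8k^2}{t\psi_0}
=\frac{4k^2}{\sqrt{\sigma t}}.\qedhere
\]
\end{proof}

Taking \(t=k^6/\sigma\) gives Table~\ref{tab:summary}.
The two theorems are compatible because the selected signs change extremely
rapidly with \(V\).

\begin{corollary}
\label{cor:sensitive}
Let \(d\), \(\epsilon\), and \(k\) be as in Theorem~\ref{thm:complex}, and let
\(V\in\cN_{\mathbb C}(G_\star,d,\epsilon/2)\).
For each sign matrix \(P\), the set of \(\psi\in[-\epsilon/2,\epsilon/2]\) for
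which the modified LU factorization of \(e^{\iu\psi}V\) selects \(P\) has
measure at most \(24k^2\,1.05^{-k}\).
\end{corollary}

\begin{proof}
All these matrices lie in \(\cN_{\mathbb C}(G_\star,d,\epsilon)\).
Combine Theorem~\ref{thm:complex} with Lemma~\ref{lem:phase} for
\(t=1.05^k/3\).
\end{proof}

\begin{remark}
Corollary~\ref{cor:sensitive} also applies to ordinary complex Householder-QR
with a real diagonal in \(R\) and the usual sign convention.
Indeed, one step of that method writes \(Z=H_j\diag(p_j,Z')\), where \(H_j\)
fixes the hyperplane orthogonal to \(Z_{:,1}-p_je_1\).
Choosing \(x\) so that the right-hand side of~\eqref{eq:isometry} lies in this
hyperplane shows that \(Z'\) is the matrix in~\eqref{eq:step}.
Hence \(R=P\); this correspondence is due to~\cite{BDGJKN2015}.
For large \(k\), every point of the neighborhood is therefore exponentially
close to a matrix whose \(R\)-factor has different signs.
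\end{remark}

\begin{remark}
Two subdiagonals are necessary.
Suppose that \(V\) has lower bandwidth one and \(P\) is \(1\)-admissible.
Then \(L\) is bidiagonal with entries of modulus at most one, so
\(L_1=L_{1:k,:}\) satisfies \(\norm{L_1^{-1}}_2\le k\).
The upper triangular matrix \(N=L_1^*PU^{-1}\) has diagonal entries of modulus
at most one, and \(W^*W=T+T^*\) gives \(N+N^*=L^*L\).
Thus \(N\) is bidiagonal and \(\norm N_2\le2\).
From \((P-V_1)^{-1}=P^*L_1^{-*}NL_1^{-1}\) we obtain \(\kappa_2(T)\le4k^2\).
\end{remark}

\begin{remark}
Some restriction on the pattern of the perturbation is also necessary.
If \(n\ge2k+1\), scale \(V_G\) by \(\sqrt{1-\sigma^2}\) and place
\(\sigma I_k\) in \(k\) of its zero rows.
The columns stay orthonormal, and \(\norm{V_1}_2\le1-\sigma^2/2\).
Then \(\kappa_2(T)\le4/\sigma^2\) for every unitary \(P\).
\end{remark}

\section{Extension to general pivot thresholds}
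\label{sec:real}

For real bases we can treat every threshold and determine the exact exponential
rate.
The lower bound applies to all admissible sign matrices, so it covers
look-ahead, randomization, and exhaustive search.
It also extends to complex bases if the signs are replaced by the phases that
maximize the pivots.

\begin{theorem}
\label{thm:real}
Let \(0<\tau\le1\) and \(1<\lambda<2/(2-\tau)\).
There is a real orthogonal matrix \(G\), of some order \(\ell+1\), such that for
every \(d\ge\ell\) there is an \(\epsilon>0\) with the following properties for
all multiples \(k\) of \(\ell\) and all \(n>k\).
\begin{enumerate}
\item[(a)] If \(V\in\cN_{\mathbb R}(G,d,\epsilon)\), then every
\(\tau\)-admissible sign matrix gives \(\kappa_2(T)\ge\lambda^k/2\).
\item[(b)] If \(V\in\cN_{\mathbb C}(G,d,\epsilon)\), then the choice
\(p_j=-s_j/\abs{s_j}\) is well defined and gives \(\kappa_2(T)\ge\lambda^k/2\).
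\end{enumerate}
\end{theorem}

\begin{proof}
Choose \(\eta\in(0,\tau)\) with \(2/(2-\eta)>\lambda\).
In~\eqref{eq:reflector}, take \(\nu=1\) and determine \(w\) by
\(\norm{w_{j:}}_2^2=(1-\eta/2)^{j-1}\) for \(1\le j\le\ell+1\).
Then
\begin{equation}
\label{eq:Lambda}
\eta_1=\dotsb=\eta_\ell=\eta,\qquad
\Lambda=\frac\eta2\Bigl(\frac2{2-\eta}\Bigr)^\ell.
\end{equation}
Fix \(\ell\) so large that \(\Lambda>\lambda^\ell\).

For (a), apply Lemma~\ref{lem:local} with \(C\epsilon<\tau-\eta\).
All pivots of the local models have modulus greater than \(\eta\).
Since the data are real, \(\omega=\pm1\).
By Lemma~\ref{lem:reflector}, the value \(\omega=-1\), or a later sign \(+1\),
would produce a pivot of modulus at most \(\eta\).
Hence \(\omega=1\), all later signs are \(-1\), and \(g_i=\Lambda\) for every
\(i\).

For (b), all pivots have modulus at least one.
Number the steps within a block from \(1\) to \(\ell\), and let \(\zeta\) be its
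input.
Lemma~\ref{lem:local}(i) gives \(s_1=(1-\eta)\zeta+O(\epsilon)\), so
\(p_1=-\zeta+O(\epsilon)\).
In the local model with diagonal entries \(-\zeta,-1,\dotsc,-1\), the numbers
\(s_2,\dotsc,s_\ell\) are real and at least \(1-\eta\).
A fixed number of steps~\eqref{eq:step} with pivots bounded away from zero
depends Lipschitz continuously on the data.
By induction, the actual \(s_j\) is therefore nonzero and
\(p_j=-1+O(\epsilon)\) for \(j\ge2\).
It follows that \(g_i=\Lambda+O(\epsilon)\).

In both cases the first pivot has modulus at least one for small \(\epsilon\),
and Lemma~\ref{lem:local}(iii) gives
\(\abs{y_1}^2\ge(\Lambda-O(\epsilon))^q\ge\lambda^k\).
Lemma~\ref{lem:gain} finishes the proof.
\end{proof}

Robustness in (a) has a simpler source than in Theorem~\ref{thm:complex}: a real
input \(\zeta=\pm1\) cannot drift.
A related effect is the protection of boundary states by symmetry in quantum
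walks~\cite{KRBD2010}.
For \(\tau=1\), Theorem~\ref{thm:real} shows that the base in~\eqref{eq:2k} can
be approached on neighborhoods.
The next theorem shows that the rate in (a) is optimal for every \(\tau\).

\begin{theorem}
\label{thm:upper}
Let \(0<\tau\le1\).
Every real \(V\) with orthonormal columns has a \(\tau\)-admissible sign matrix
such that
\[
\kappa_2(T)\le(2k+1)\Bigl(\frac2{2-\tau}\Bigr)^k.
\]
\end{theorem}

\begin{proof}
Give each sign matrix the weight \(\mu(P)=2^{-k}\det(I_k-PV_1)\).
The weights are nonnegative because \(PV_1\) is a real contraction.
They sum to one by multilinearity of the determinant.
If no pivot vanishes, then \(\mu(P)=\prod_j(1-p_js_j)/2\), where
\(1-p_js_j=\abs{p_j-s_j}\).
At each step the two possible factors sum to one.
At most one of them is excluded by \(\tau\)-admissibility, and that factor is
less than \(\tau/2\).
The admissible sign matrices thus have total weight at least \((1-\tau/2)^k\).
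It suffices to prove that \(\mathbb E_\mu\,\kappa_2(T)\le2k+1\).

For \(\mu(P)>0\), let
\[
F=(I_k+PV_1)(I_k-PV_1)^{-1}=2(I_k-PV_1)^{-1}-I_k.
\]
Write \(F=M+S\) with \(M\) symmetric and \(S\) skew-symmetric.
The matrix \(M\) is congruent to \(I_k-V_1^{\mathsf T}V_1\), and hence is
positive semidefinite.
Let \(P^J\) be obtained from \(P\) by reversing the signs with indices in \(J\).
The matrix \((I_k-P^JV_1)(I_k-PV_1)^{-1}\) agrees with \(F\) in the rows indexed
by \(J\) and with \(I_k\) in the other rows.
Therefore \(\det F_{J,J}=\mu(P^J)/\mu(P)\), and
\(\mathbb E_\mu\det F_{J,J}\le1\).

Singletons \(J\) give \(\mathbb E_\mu\tr M\le k\).
For \(J=\{i,j\}\), we have
\(\det F_{J,J}=\det M_{J,J}+S_{i,j}^2\ge S_{i,j}^2\), so
\(\mathbb E_\mu\norm S_{\mathsf F}^2\le k^2\).
Since \(T=(I_k-PV_1)^{\mathsf T}\),
\[
\kappa_2(T)\le2\norm{T^{-1}}_2\le1+\norm F_2\le1+\tr M+\norm S_{\mathsf F}.
\]
Taking expectations proves the claim.
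\end{proof}

\begin{remark}
The threshold may also depend on \(k\).
A single block with \(\ell=k\) in~\eqref{eq:Lambda} forces
\(\kappa_2(T)\ge(\eta/4)(2/(2-\eta))^k\), for any prescribed \(\eta<\tau\).
Together with Theorem~\ref{thm:upper}, this shows that \(\tau\)-admissible signs
can guarantee a polynomial condition number for all real bases if and only if
\(\tau=O((\log k)/k)\).
\end{remark}

\section{Conclusion}
For bases of fixed lower bandwidth, the instability of the sign-based variant
in~\cite{HS2026} is not confined to exceptional inputs.
Its matrix \(T\) can be exponentially ill-conditioned throughout a neighborhood
whose radius is independent of the dimension.
In our complex example this is caused by the adaptive selection of signs.
In the real case no selection with a fixed pivot threshold \(\tau\) avoids it,
and the optimal rate is \(2/(2-\tau)\).
These results concern diagonal \(P\), and they support the recommendation
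of~\cite{HS2026} to use a dense one.

We have not computed the radius \(\epsilon\), nor optimized the base \(1.05\).
We also do not know whether an analogue of Theorem~\ref{thm:complex} holds on
complex neighborhoods for arbitrarily small thresholds.

\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:local}}
\label{sec:proof}

All implied constants depend only on \(G\), \(d\), and \(\tau\).
Let \(Z^{(i)}\) be the matrix that remains after \(i\ell\) steps
of~\eqref{eq:step} applied to \(V\).
We define each \(\zeta_i\) afresh from \(Z^{(i)}\), which prevents errors from
accumulating across blocks.

\paragraph{Rows below the current block}
Fix \(0\le i\le q\) and a row index \(\rho\ge i\ell+2\), in the numbering of
\(V\).
By~\eqref{eq:VG}, row \(\rho\) of \(V_G\) vanishes in columns
\(1,\dotsc,i\ell\).
During the first \(i\ell\) steps, let \(e\) be a bound for the differences
between the remaining entries of row \(\rho\) and the corresponding entries of
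\(V_G\).
Initially we can take \(e=\epsilon\).

A step \(j<\rho-d\) does not change this row.
There are at most \(d\) other steps \(j\le i\ell\).
In each of them \(\abs{L_{\rho,j}}\le e/\tau\).
Since the entries of the pivot row have modulus at most one, \(e\) grows by a
factor of at most \(1+1/\tau\).
Thus \(e\le(1+1/\tau)^d\epsilon\) throughout.
It follows that
\begin{equation}
\label{eq:small}
L_{\rho,j}=O(\epsilon)\qquad(j\le i\ell,\ \rho\ge i\ell+2),
\end{equation}
and that all entries of \(Z^{(i)}\) outside its first row are within
\(O(\epsilon)\) of the corresponding entries of \(V_G\).

\paragraph{The first row}
Let \(i\le q-2\), and consider the first \(2\ell\) columns of \(Z^{(i)}\).
They are orthonormal and have at most \(2\ell+d\) nonzero rows.
Compare them with the first \(2\ell\) columns of~\eqref{eq:VG}, which are also
orthonormal and have first row \(r^*=[a^*,\gamma a^*]\).
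By the periodic structure of~\eqref{eq:VG} and the preceding paragraph, all
other rows agree up to \(O(\epsilon)\).
Comparison of the two Gram matrices shows that the first row \(z^*\) satisfies
\[
zz^*=rr^*+O(\epsilon).
\]
Hence \(\abs{z^*r}=\norm r_2^2+O(\epsilon)\) and
\((r^*z)z^*=\norm r_2^2\,r^*+O(\epsilon)\).
Because \(r\ne0\), the number \(\zeta_i=z^*r/\abs{z^*r}\) is well defined for
small \(\epsilon\), and
\begin{equation}
\label{eq:firstrow}
z^*=\zeta_ir^*+O(\epsilon).
\end{equation}
For \(i=q-1\) we argue in the same way with \(\ell\) columns and \(r=a\).
For real data, \(\zeta_i\) is real.

\paragraph{Assertions (i) and (ii)}
For \(1\le i<q\), we have shown that
\[
Z^{(i-1)}_{1:\ell+1,\,1:2\ell}
=\diag(\zeta_{i-1},I_\ell)\,G\begin{bmatrix}I_\ell&0\\0&a^*\end{bmatrix}
+O(\epsilon).
\]
For \(i=q\) the same relation holds for the first \(\ell\) columns.
Apply the \(\ell\) steps determined by \(P_i\) to both sides.
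By induction over these steps, the entries remain within \(O(\epsilon)\) of each
other, and the pivots of the model have modulus at least \(\tau/2\) for small
\(\epsilon\).
This proves (i), and the estimate for \(s_j\) has used only earlier pivots.
It also shows that the multipliers of block \(i\) in rows up to \(i\ell+1\) are
within \(O(\epsilon)\) of those of the model.

For \(i<q\), the row that remains on the right is \(f_ia^*\).
On the left it is \(Z^{(i)}_{1,1:\ell}\), which equals
\(\zeta_ia^*+O(\epsilon)\) by~\eqref{eq:firstrow}.
Since \(a\ne0\), assertion (ii) follows.

\paragraph{Assertion (iii)}
The vector in~\eqref{eq:y} satisfies \(y^{\mathsf T}L=0\).
With all entries beyond position \(k+1\) taken as zero, this reads
\begin{equation}
\label{eq:back}
y_j=-\sum_{\rho=j+1}^{j+d}L_{\rho,j}y_\rho\qquad(j=k,\dotsc,1),
\end{equation}
where \(\abs{L_{\rho,j}}\le1/\tau\).
Put
\[
t_i=\abs{y_{i\ell+1}},\qquad
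M_i=\max_{i\ell+1\le\rho\le i\ell+d}\abs{y_\rho}.
\]
Compare the \(\ell\) equations~\eqref{eq:back} of block \(i\) with those of its
local model.
By~\eqref{eq:small} and the comparison of multipliers above, there is a constant
\(K\ge1\) such that
\begin{equation}
\label{eq:cone}
\bigl\lvert t_{i-1}-\sqrt{g_i}\,t_i\bigr\rvert\le K\epsilon M_i,\qquad
\max_{(i-1)\ell<j\le i\ell+1}\abs{y_j}\le Kt_i+K\epsilon M_i.
\end{equation}

Take \(\epsilon\) so small that \(2^{d+1}K^2\epsilon\le1/5\).
We claim that
\[
M_i\le2^{d+1}Kt_i\qquad(1\le i\le q).
\]
This holds for \(i=q\), since \(M_q=t_q=1\).
Suppose that it holds for all \(i'>i\).
For these indices, \eqref{eq:cone} and \(g_{i'}\ge1/2\) give
\(t_{i'-1}\ge t_{i'}/2\), and they bound the entries of \(y\) in positions
\((i'-1)\ell+1,\dotsc,i'\ell+1\) by \(2Kt_{i'}\).
Every nonzero entry in the definition of \(M_i\) lies in such a range with
\(i<i'\le i+d\).
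Hence \(M_i\le2K\cdot2^dt_i\), which proves the claim.

The first inequality in~\eqref{eq:cone} now yields
\(t_{i-1}^2\ge(1-O(\epsilon))\,g_it_i^2\) for all \(i\).
Multiplying these inequalities, with \(t_0=\abs{y_1}\) and \(t_q=1\), proves
(iii).\qed

\end{document}
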